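\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\m}{\mathfrak m}
\newcommand{\Wa}{\mathcal W_1}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Solving the Decurve Flow:\\ The Curvature of Generic Attention is its Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em Continuous Unified Ricci Curvature} (\textbf{CURC}) of learned attention has been seen to fall during training. This ``{\em \textbf{decurve flow}}'' has had neither a proof nor a formula. We give both, for large attention matrices whose keys are assigned to nodes at random.
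\textbf{Firstly}, we prove an {\em entropy law}. Under regularity conditions that leave the entropy free, the CURC of almost every pair among $n$ nodes is an explicit function of the weights at its two endpoints. When the nodes are alike, it is the attention entropy divided by $\log n$.
\textbf{Secondly}, we solve the flow in two models. Under gradient flow on the cross-entropy loss, the limiting curvature is a nonincreasing function of training time, determined by the target. For dot-product attention, it is an explicit decreasing function of the logit scale.
In both models the most attended edges acquire negative curvature of order $\log n$, yet the isoperimetric constant stays bounded away from zero. For dot-product attention, the reciprocal of the typical curvature gives the depth at which propagation reaches equilibrium. In these models decurving measures a loss of entropy, and it creates no bottleneck.
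\end{abstract}

\section{Introduction}
Discrete curvature is a standard diagnostic for how features move through a graph model. In message-passing networks, negative Ollivier-Ricci curvature \cite{ollivier} is read as a sign of bottlenecks \cite{topping}, and positive curvature as a sign of over-smoothing \cite{nguyen}.

Graph transformers propagate along a complete graph that is directed and weighted. Lin et al.~\cite{lin} introduced CURC for such graphs and tracked it while training four models. In each one the curvature distribution started high and moved left, and a closer look showed some pairs becoming negative. They called this the decurve flow, and conjectured that a model gives up curvature to escape over-smoothing, at the price of bottlenecks. A similar collapse has since been reported for another curvature \cite{tori}. These observations leave three questions. What determines the curvature of attention? Why does training lower it? What does the fall say about propagation?

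Known asymptotic computations of curvature concern unweighted or geometric graphs, where the answer is local \cite{lly,bm,hoorn}. Attention is different. A row may spread its mass over polynomially many nodes, while distances are realized by long paths along the few strongest weights. Computing CURC is then a large matching problem in a first-passage percolation metric.

We answer the three questions for \textbf{generic attention}: a fixed weight pattern whose keys are assigned to nodes by one random permutation. The entries of the pattern need not be independent.

Firstly, we prove the \textbf{entropy law} (Theorem~\ref{thm:law}). If the nodes are alike and $H$ is the mean entropy of a row, it reads
\[
\kappa(x,y)=\frac{H}{\log n}+o(1)\qquad\text{for almost all pairs }x,y.
\]
The details of the metric cancel. The strongest edges are exceptions, with negative curvature of order $\log n$ (Theorem~\ref{thm:strong}).

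Secondly, we use the law to \textbf{solve the decurve flow}. Theorem~\ref{thm:gf} treats gradient flow from uniform attention. For a Zipf target, for example, the curvature at time $n^\tau$ tends to $1-\tau+\tau^2/2$. Theorem~\ref{thm:dot} treats dot-product attention with head dimension at least of order $\log n$. These results support one half of the conjectured trade-off and contradict the other: decurving postpones smoothing, but no bottleneck forms.

Our results are asymptotic, and they use the random assignment of keys. They do not cover the small molecular graphs or the deep networks of the original experiments.

\section{Generic Directed and Weighted Propagation}
This section recalls CURC and describes the attention matrices for which we compute it.

\paragraph{Preliminary} Let $W$ be an attention matrix on $\V=\{1,\dots,n\}$, with positive entries and unit row sums. Let $\m$ be its Perron measure, that is, its stationary law. Let $U$ be the uniform law. Logarithms are natural, and $C,c$ are positive constants that may change from line to line.

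\begin{definition}\textbf{(CURC \cite{lin})}
Let $d(x,y)$ be the length of a shortest directed path from $x$ to $y$, where the edge $(z,w)$ has length $1/W(z,w)$. Put
\[
\mu_x(z)=\frac12\Big[W(x,z)+\frac{\m(z)}{\m(x)}W(z,x)\Big],
\qquad
\kappa(x,y)=1-\frac{\Wa(\mu_x,\mu_y)}{d(x,y)}\quad(x\ne y),
\]
where $\Wa(\mu_x,\mu_y)$ is the least value of $\E\,d(z,w)$ over couplings of $z\sim\mu_x$ and $w\sim\mu_y$.
\end{definition}

We keep the diagonal mass $\mu_x(x)$, which \cite{lin} sets to zero. Its mean is $1/n$ in our model, so removing it and renormalizing changes none of the results. Bottlenecks are measured by the isoperimetric constant
\[
\Phi=\min_{0<\m(S)\le 1/2}\ \frac1{\m(S)}\sum_{x\in S,\,z\notin S}\m(x)\mu_x(z).
\]
By stationarity, $\mu_x(z)$ may be replaced by $W(x,z)$ in this sum.

\paragraph{Generic Attention} A \emph{pattern} is a positive $n\times n$ matrix $A$ with unit row sums. Its rows are indexed by nodes and its columns by \emph{keys}. Its \emph{generic attention} is
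\[
W(x,\sigma(j))=A(x,j),
\]
where $\sigma$ is a uniform bijection from keys to nodes. Any random attention matrix whose law is invariant under permuting columns is a mixture of such matrices.

We consider sequences of patterns with $n\to\infty$, and ``whp'' means with probability tending to one. An estimate with error $o(1)$ holds \emph{for almost all pairs} if, for each $\eps>0$, the expected fraction of pairs with error above $\eps$ tends to zero.

\subsection{Regular Patterns}
Choose a unit $\eta=\eta_n>0$, to be thought of as the largest weight in a typical row. The \emph{length} of an entry is $\ell(x,j)=\eta/A(x,j)$. An entry is \emph{short} if its length is at most $\log^2n$. A \emph{port} is a row or a column, and $N_s(t)$ counts the entries of length at most $t$ in the port $s$.

\begin{definition}\textbf{(Regular pattern)}
A sequence of patterns is \emph{regular} if the following hold for some unit $\eta$.
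\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item (Correct unit) $\lim_{t\to\infty}\limsup_n n^{-1}\#\{s:N_s(t)<2\}=0$. For some fixed $t_0>0$, at most $n/2$ entries have length at most $t_0$.
\item (Few strong weights) $n^{-1}\sum_sN_s(t)^2\le Ct^C$ for $1\le t\le\log^2n$, and $\max_sN_s(\log^2n)=n^{o(1)}$.
\item (No sink) $\|\m-U\|_1\to0$ in probability.
\item (No remote node) $\eta\max_{x,y}d(x,y)\le C\log n$ whp.
\end{enumerate}
It is \emph{diffuse} if, in addition, the short entries have total weight $o(n)$.
\end{definition}

Here is a large class of examples. A pattern \emph{has profile} $p_1\ge\dots\ge p_n$ if every row and every column is a rearrangement of $p$, as in a circulant matrix.

\begin{definition}\textbf{(Power-law head)}
A profile has a \emph{power-law head} if, for fixed $C,c$ and $K=\lfloor\log^{3/c}n\rfloor$,
\[
\frac{p_1}{Ck}\le p_k\le\frac{Cp_1}{k^c}\quad(k\le K),
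\qquad p_1+\dots+p_K\to0 .
\]
\end{definition}

\begin{proposition}\label{prop:head}
Patterns whose profile has a power-law head are regular and diffuse.
\end{proposition}

The proof is in Appendix~\ref{app:growth}. The remaining $n-K$ weights, which carry almost all of the mass, are arbitrary.

\section{The Entropy Law for CURC}
We now state the main result, explain the transport behind it, and describe the pairs at which curvature turns negative.

\subsection{Statement of the Law}
\begin{definition}\textbf{(Information profile)}
The \emph{level} of a weight $w$ is $\min\{1,\log(1/w)/\log n\}$. Given a node $x$, toss a fair coin to choose between its outgoing and incoming edges. Then pick one of those edges with probability proportional to its weight. Let $F_x(\alpha)$ be the probability that this weight has level at least $\alpha$, and let $h_x=\int_0^1F_x(\alpha)\,d\alpha$ be its mean level.
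\end{definition}

\begin{theorem}\textbf{(Entropy law)}\label{thm:law}
For the generic attention of a regular pattern, almost all pairs satisfy
\begin{align*}
\kappa(x,y)&=\int_0^1\min\{F_x(\alpha),F_y(\alpha)\}\,d\alpha+o(1)\\
&=\frac{h_x+h_y}{2}-\frac12\int_0^1|F_x(\alpha)-F_y(\alpha)|\,d\alpha+o(1).
\end{align*}
\end{theorem}

So typical curvature can fall for exactly two reasons: the nodes lose entropy, or their information profiles move apart.

\begin{corollary}\textbf{(Curvature is entropy)}\label{cor:entropy}
For a regular pattern, let $H=-n^{-1}\sum_{x,z}W(x,z)\log W(x,z)$. If $\int_0^1|F_x-F_y|=o(1)$ for almost all pairs, then $\kappa(x,y)=H/\log n+o(1)$ for almost all pairs. This applies to every profile with a power-law head.
\end{corollary}

Both statements are proved in Appendix~\ref{app:law}.

\begin{remark}
Some regularity is needed. Suppose every row and column is uniform on $n^h$ entries, with $1/2<h<1$. Typical nodes are then two edges apart and have almost disjoint kernels. Hence $\kappa\le 1/2+o(1)$, although $H/\log n=h$.
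\end{remark}

\subsection{Optimal Transport of Attention}
The intuition is as follows. In the unit $\eta$, a ball of radius $r$ has about $e^{\lambda r}$ nodes, where $\lambda$ depends on the strongest weights. A typical distance is therefore $\lambda^{-1}\log n$. Mass of level $\alpha$ occupies about $n^\alpha$ nodes, and the nearest of them is found after searching $n^{1-\alpha}$ nodes. The main work is to show that almost all of the mass can be matched at this nearest-neighbor distance simultaneously. Moving level $\alpha$ to level $\alpha'$ then costs $(1-\min\{\alpha,\alpha'\})\lambda^{-1}\log n$, and $\lambda$ cancels in the ratio that defines $\kappa$.

\subsection{Negative Curvature}
The transport cost stays of order $\log n$ when $x$ and $y$ are joined by a strong edge, although their distance is then bounded.

\begin{theorem}\textbf{(Strong edges)}\label{thm:strong}
Consider the generic attention of a regular and diffuse pattern. There is $c>0$ such that, for all fixed $L,\eps>0$, whp all but $o(n)$ of the edges $(x,y)$ with $W(x,y)\ge\eta/L$ satisfy
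\[
\kappa(x,y)\le1-\frac cL\,(1-h_x-\eps)\log n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:strong}. Let $\kappa_{\rm top}$ be the curvature from a uniform node to the node it attends to most. We write $\kappa_{\rm top}=-\Omega(\log n)$ if $\limsup_n\P(\kappa_{\rm top}>-c\log n)\to0$ as $c\downarrow0$.

\section{``Decurve Flow'' as a Theorem}
The entropy law reduces the evolution of curvature to the evolution of the weights. We carry this out in two models.

\subsection{The Learning Dynamic under Gradient Flow}
A student has one free logit $\phi_{xz}$ for each pair of nodes, and its attention $W_t$ is the row-wise softmax of these logits. It learns a target $W^*$ by gradient flow on the cross-entropy $-\sum_{x,z}W^*(x,z)\log W_t(x,z)$, starting from uniform attention:
\[
\dot\phi=W^*-W_t,\qquad\phi(0)=0 .
\]

\begin{theorem}\textbf{(Gradient flow decurves)}\label{thm:gf}
Let $W^*$ be generic attention whose profile $p$ has a power-law head, with $p_1=n^{-g+o(1)}$. Suppose that the level of $p_k$, for $k$ drawn from $p$, converges in law to a random variable $a$. Fix $\tau\in(0,1)\setminus\{g\}$ with $\P(a=\tau)=0$ and $\P(a>\tau)>0$. At time $t=n^\tau$:
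\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item almost all pairs satisfy
\[
\kappa(x,y)=1-\E\big[(1-a)\one_{\{a<\tau\}}\big]+o(1);
\]
\item $\kappa_{\rm top}=-\Omega(\log n)$, provided $\P(a<\tau)>0$;
\item $\Phi\ge c$ for a constant $c>0$ independent of $n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gf}. The limit in (i) is nonincreasing in $\tau$ for every target. By time $n^\tau$ the student has learned the weights of level below $\tau$, and the rest of its mass is still uniform. For the Zipf target $p_k\propto1/k$, the variable $a$ is uniform on $[0,1]$ and the limit is $1-\tau+\tau^2/2$.

\subsection{Dot-Product Attention}
Let the queries $\mathbf q_x$ and keys $\mathbf k_y$ be independent and uniform on the unit sphere of $\mathbb R^D$, where $(\log n)/D\to\gamma\in[0,\infty)$. Put
\[
W(x,y)\propto\exp\big(\beta\sqrt{D\log n}\,\langle\mathbf q_x,\mathbf k_y\rangle\big).
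\]
Increasing $\beta$ models logits that grow along a fixed direction. Define
\[
h(\beta)=1-\frac1{2\gamma}\log\frac{1+\sqrt{1+4\gamma\beta^2}}{2},
\qquad h(\beta)=1-\frac{\beta^2}2\ \text{ if }\gamma=0 .
\]

\begin{theorem}\textbf{(Exact decurve flow)}\label{thm:dot}
Fix $\beta>0$ with $h=h(\beta)>0$. Then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\kappa(x,y)=h+o(1)$ for almost all pairs;
\item $\kappa_{\rm top}=-\Omega(\log n)$;
\item $\Phi\ge c(\beta,\gamma)>0$ whp;
\item for a fixed integer $t\ge1$ and a uniform node $x$, the distance $\|W^t(x,\cdot)-\m\|_{\rm TV}$ tends in probability to $1$ if $t<1/h$, and to $0$ if $t>1/h$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dot}. The theorem covers the whole descent of the typical curvature from $1$ toward $0$.

\subsection{What Decurving Means}
By part (iv), the number of layers needed to forget the source node is the reciprocal of the typical curvature, rounded up, whenever that reciprocal is not an integer. This is a quantitative form of the link with over-smoothing proposed in \cite{lin}.

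The link with bottlenecks fails. In both models the minimum curvature tends to $-\infty$ while $\Phi$ stays bounded below. So the isoperimetric bound of \cite{lin} has no converse for attention. Negative curvature also need not mark a pair whose communication has been suppressed, since it appears on the edges that receive the most attention.

\section{Conclusion and Future Work}
For regular generic attention, the CURC of a typical pair is determined by the information profiles of its endpoints. This yields exact decurve flows for gradient flow and for dot-product attention. It also suggests a baseline for experiments: shuffle the keys, and see how much of the observed curvature is reproduced by the weights alone. Open problems include dot-product attention beyond the point $h(\beta)=0$, patterns with attention sinks, and keys that are correlated with the input graph.

\appendix
\section{Detailed Proofs for the Entropy Law}

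\subsection{Growth and linking of balls}\label{app:growth}
From now on distances are multiplied by $\eta$, so that an edge has the length $\ell$ of its entry. This does not change $\kappa$. The four lemmas of this subsection use only (R1) and (R2).

It suffices to prove each limit along some subsequence of any given subsequence. We may therefore assume that the measures $n^{-1}\sum_{\text{short entries}}\delta_\ell$ converge vaguely on $[0,\infty)$ to a measure $\nu$. By (R2), their Laplace transforms converge at every $\theta>0$. By (R1), $\nu(\{0\})\le1/2$ and $\nu$ has mass at least $2$. So there is a unique $\lambda>0$ with
\[
\int e^{-\lambda t}\,\nu(dt)=1 .
\]
By (R1) and (R2), $\lambda$ lies between two positive constants that do not depend on the subsequence.

\begin{lemma}\textbf{(Upper growth)}\label{lem:upper}
For $\theta>\lambda$, we have $\E\sum_{z,w}e^{-\theta d(z,w)}=O(n)$.
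\end{lemma}
\begin{proof}
Pairs with $z=w$ contribute $n$, and pairs with $d>\log^2n$ contribute $o(1)$. Any other pair is joined by a geodesic made of short entries $(x_1,j_1),\dots,(x_k,j_k)$, with distinct rows, distinct columns, and $\sigma(j_i)=x_{i+1}$ for $i<k$. These constraints have probability $1/(n)_{k-1}$, where $(n)_k$ is the falling factorial.

Let $b_x$ be the sum of $e^{-\theta\ell}$ over the short entries of row $x$. The mean $b$ of the $b_x$ tends to $\int e^{-\theta t}\nu(dt)<1$. By Maclaurin's inequality, the sum of $b_{x_1}\cdots b_{x_k}$ over sequences of distinct rows is at most $(n)_kb^k$. So geodesics with $k$ edges contribute at most $nb^k$. Sum over $k$.
\end{proof}

For the converse we expose $\sigma$ gradually. To \emph{reveal} a column $j$ is to look at $\sigma(j)$. To reveal a row $r$ is to look at $\sigma^{-1}(r)$. In either case both ports involved become \emph{used}. Given the past, $\sigma$ is a uniform bijection between the unused columns and rows. We also keep a set of \emph{marked} ports, which contains all the used ones.

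\begin{lemma}\textbf{(Trees)}\label{lem:tree}
Fix $0<\theta<\lambda$ and $\delta,\eps>0$, and let $n$ be large. Suppose that at most $n^{1-\eps}$ ports are marked, that $j$ is a marked unused column, and that $n^\eps\le N\le n^{1-\eps}$. There is a procedure with the following properties.
\begin{itemize}[itemsep=0pt]
\item It reveals only $j$ and previously unmarked columns, and it marks $O(N)$ ports.
\item Every node it finds is within distance $\theta^{-1}\log N$ from $\sigma(j)$.
\item With conditional probability at least $1-\delta$, it outputs $N$ newly marked, unused columns $j'$ with $d(\sigma(j),\sigma(j'))\le\theta^{-1}\log N$. We call these columns \emph{tips}.
\end{itemize}
The same holds with rows and columns exchanged and paths reversed.
\end{lemma}
\begin{proof}
\emph{A branching process.} For integers $L,J,M$, define the \emph{type} of a port $s$ as follows. If $N_s(L)>M$, it is empty. Otherwise it is the multiset of lengths at most $L$ in $s$, each rounded up to a positive multiple of $1/J$. There are finitely many types. By a diagonal argument we may assume that their frequencies among rows, and among columns, converge for all $L,J,M$.

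Consider a branching process in which an individual is childless with probability $\delta'$. Otherwise it has children at the ages listed by a type drawn from the limiting row frequencies. Take $L$ large, then $J$ and $M$ large, and $\delta'$ small. By (R2), the cap $M$ removes at most $CL^C/M$ entries per row on average. Since $\int e^{-\theta t}\nu(dt)>1$, we can arrange that $\E\sum e^{-\theta'\cdot\text{age}}=1$ for some $\theta'>\theta$. By (R1), the probability of fewer than two children is as small as we wish. So we can also arrange that the mean number of children exceeds $3/2$ and the survival probability exceeds $1-\delta/2$.

Consider the individuals born after time $R$ to a parent born by time $R$. They are born by time $R+L+1$. The sum of $e^{-\theta'\cdot\text{birth time}}$ over them has mean one, so their mean number is at least $e^{\theta'R}$. Iterating gives an embedded Galton--Watson process with bounded offspring, which survives exactly when the original process does. On survival it grows like the powers of its mean \cite{an}. Choose $R$ and $\theta_1$ with $\theta'R/(R+L+1)>\theta_1>\theta$. Then, almost surely on survival, at least $e^{\theta_1r}$ individuals are born by time $r$, for all large $r$.

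Explore the individuals in order of birth. The number discovered but not yet explored is a random walk with drift above $1/2$. Hence, for large $N$, the following has probability at least $1-\delta$: the first $2N$ individuals are born by time $\theta^{-1}\log N-L-1$, and exploring them leaves at least $N$ unexplored ones.

\emph{Embedding.} Individuals will be columns, with root $j$. Call a row \emph{clean} if it is unused and has no entry of length at most $L$ in a marked column. By (R2), all but $o(n)$ rows are clean while $O(n^{1-\eps})$ ports are marked. To explore a column, reveal it. A type with limiting frequency $f>0$ then appears on a clean row with conditional probability at least $(1-\delta')f$. Using an extra coin, accept such an outcome with probability exactly $(1-\delta')f$, and reject all other outcomes. The children of an accepted row are the columns listed in its type, and we mark them. A rejected row has no children.

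This reproduces the branching process exactly, and birth times bound distances from $\sigma(j)$. Stop after $2N$ explorations, at extinction, or when the next birth time exceeds $\theta^{-1}\log N-L-1$. The reversed statement has the same proof, since $\nu$ also describes the entries of an average column.
\end{proof}

\begin{lemma}\textbf{(Linking)}\label{lem:link}
Fix $0<\theta<\lambda$, $\delta>0$ and a small $\eps>0$. Let $1\le m\le n^{1-9\eps}$. Condition on at most two values of $\sigma$. Fix at most $m$ unused columns and at most $m$ unused rows, called \emph{seeds}. Some seeds can be declared \emph{live}, so that:
\begin{itemize}[itemsep=0pt]
\item each seed is live with probability at least $1-\delta-o(1)$;
\item whp, any set of at least $mn^{-3\eps}$ live columns and any set of at least $mn^{-3\eps}$ live rows contain a column $j$ and a row $r$ with
\[
\theta\,d(\sigma(j),r)\le\log(n/m)+8\eps\log n .
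\]
\end{itemize}
\end{lemma}
\begin{proof}
Mark all the seeds and put $N=\lceil(n^{1+7\eps}/m)^{1/2}\rceil$. Grow a tree from each column seed in turn, and then from each row seed that is still unused. In total $O(mN)=O(n^{1-\eps})$ ports are marked, so Lemma~\ref{lem:tree} applies with $\eps/2$. Different trees have disjoint sets of tips.

Declare a seed live if its tree succeeded and at least $N/2$ of its tips are unused at the end. A given port is returned by one of the subsequent reveals with probability $O(n^{-\eps})$. With Markov's inequality, this gives the first claim.

Fix two sets as in the second claim. Each has at least $P=mn^{-3\eps}N/2$ unused tips. The probability that $\sigma$ maps no tip of the first set to a tip of the second is at most $e^{-P^2/n}\le e^{-mn^\eps/4}$. There are at most $4^m$ pairs of sets, so whp each pair is linked in this way. A link gives a path of length at most $2\theta^{-1}\log N$.
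\end{proof}

\begin{lemma}\textbf{(Diameter)}\label{lem:diam}
Suppose that row $x$ and column $j$ each have at least $10\log n$ entries of length at most $C\log n$. Then $\P(d(x,\sigma(j))>C'\log n)\le n^{-3}$ for a constant $C'$ and all large $n$.
\end{lemma}
\begin{proof}
Mark the columns of $\lceil10\log n\rceil$ such entries of $x$, and the rows of equally many such entries of $j$. These are the seeds. Use Lemma~\ref{lem:tree} with $\theta=\lambda/2$, $\delta=1/2$ and $N=\lceil n^{2/3}\rceil$.

Try the column seeds until a tree succeeds. If a reveal returns a row seed, we already have the required path. Otherwise try the row seeds until a tree succeeds. If one of these reveals returns a tip of the first tree, we again have the path. Otherwise the two sets of tips are linked, except with probability $e^{-N^2/n}$. The total failure probability is at most $2\cdot2^{-10\log n}+e^{-n^{1/3}}$.
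\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:head}]
Take $\eta=p_1$. For $k\le K$, the $k$-th length in every port lies between $\max\{1,k^c/C\}$ and $Ck$. In particular the $K$-th entry is not short. This gives (R1), (R2) and diffuseness. The pattern is doubly stochastic, so $\m=U$. Lemma~\ref{lem:diam} and a union bound give (R4).
\end{proof}

\subsection{Proof of the entropy law}\label{app:law}
\paragraph{Step 1: removing the Perron measure.}
A port $s$ designates a node $\bar s$. A row designates itself, and a column $j$ designates $\sigma(j)$. Write $j_x=\sigma^{-1}(x)$. The weights of the edges at $x$ are
\[
w_x(j)=A(x,j)\ \text{ for columns }j,\qquad w_x(r)=A(r,j_x)\ \text{ for rows }r.
\]
Let $a_x(s)$ be the level of $w_x(s)$. Let $\rho_x$ be the law on ports that gives mass $1/2$ to the columns and $1/2$ to the rows, each in proportion to $w_x$. Then $F_x(\alpha)=\rho_x(a_x\ge\alpha)$. Let $\tilde\mu_x$ be the law of $\bar s$ for $s\sim\rho_x$.

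The quantity $\|UW-U\|_1$ does not depend on $\sigma$, and it is at most $2\|\m-U\|_1$. So (R3) gives
\begin{equation}\label{eq:cols}
\sum_j\Big|\sum_rA(r,j)-1\Big|=o(n).
\end{equation}
Consequently, if $x$ is uniform and $s\sim\rho_x$, then for every $\sigma$, up to $o(1)$ in total variation,
\begin{equation}\label{eq:unif}
\text{the selected entry has law }A/n,\text{ and both }s\text{ and }\bar s\text{ are uniform.}
\end{equation}
The triangle inequality also gives
\[
\frac1n\sum_{x,z}\Big|\frac{\m(z)}{\m(x)}W(z,x)-W(z,x)\Big|\le2\|\m-U\|_1 .
\]
With \eqref{eq:cols}, this shows that $n^{-1}\sum_x\|\mu_x-\tilde\mu_x\|_1\to0$ in probability. By (R4), replacing $\mu$ by $\tilde\mu$ changes the transport cost by $o(\log n)$, provided $x$ and $y$ avoid a set of $o(n)$ nodes.

Let $x\ne y$ be uniform and put $O_{xy}=\int_0^1\min\{F_x,F_y\}$. It remains to show that, in probability,
\begin{equation}\label{eq:goal}
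\frac{\lambda\,d(x,y)}{\log n}\to1,\qquad
\frac{\lambda\,\Wa(\tilde\mu_x,\tilde\mu_y)}{\log n}-(1-O_{xy})\to0 .
\end{equation}

\paragraph{Step 2: lower bounds.}
Fix $\theta>\lambda$ and $\eps>0$. By Lemma~\ref{lem:upper}, $\theta d(x,y)\ge(1-\eps)\log n$ whp.

Call a port \emph{heavy} if it is a column with sum above $2$. There are $o(n)$ heavy ports. Define
\[
\N^+(x)=\big\{z:\ w_x(s)e^{-\theta d(\bar s,z)}>n^{\eps-1}\text{ for some port $s$ that is not heavy}\big\}.
\]
Define $\N^-(x)$ in the same way, with $d(z,\bar s)$ in place of $d(\bar s,z)$. The sum $\sum_xw_x(s)$ equals $1$ for a row, and is at most $2$ for a column that is not heavy. So Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:near}
\E|\N^\pm(x)|\le3n^{-\eps}\,\E\sum_{z,w}e^{-\theta d(z,w)}=O(n^{1-\eps}).
\end{equation}
By \eqref{eq:unif}, both $\tilde\mu_y(\N^+(x))$ and $\tilde\mu_x(\N^-(y))$ tend to zero in probability. So does the mass of the heavy ports under $\rho_x$ and $\rho_y$.

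Every coupling of $\tilde\mu_x$ and $\tilde\mu_y$ comes from a coupling $(s,s')$ of $\rho_x$ and $\rho_y$. Outside mass $o(1)$, neither port is heavy, $\bar s'\notin\N^+(x)$, and $\bar s\notin\N^-(y)$. Then
\[
\theta\,d(\bar s,\bar s')\ge\big(1-\eps-\min\{a_x(s),a_y(s')\}\big)\log n .
\]
Under any coupling, the minimum is at least $\alpha$ with probability at most $\min\{F_x(\alpha),F_y(\alpha)\}$. Its mean is therefore at most $O_{xy}$. Letting $\theta\downarrow\lambda$ and $\eps\downarrow0$ gives the lower bounds in \eqref{eq:goal}.

\paragraph{Step 3: large sets are close.}
Now fix $\theta<\lambda$ and a small $\eps>0$. By (R1), all but $o(n)$ ports have two entries of length at most $\sqrt{\log n}$. Apply Lemma~\ref{lem:link} with $m=1$, taking as seeds the row $y$ and the column of such an entry of $x$. Since $\delta$, $\eps$ and $\theta<\lambda$ are arbitrary, this proves the first limit in \eqref{eq:goal}.

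We next prove the following for each fixed $\alpha\in[0,1]$.
\begin{quote}
$(\ast)$ Whp, all sets of ports $S\subseteq\{a_x\ge\alpha\}$ and $S'\subseteq\{a_y\ge\alpha\}$ with $\rho_x(S),\rho_y(S')\ge\eps^2$ contain $s\in S$ and $s'\in S'$ such that $\theta d(\bar s,\bar s')\le(1-\alpha+18\eps)\log n$.
\end{quote}
Condition on $x,y,j_x,j_y$, which determine $\rho_x$ and $\rho_y$. Whp the columns $j_x,j_y$ have sums at least $1/2$. A port of level at least $\alpha$ then has mass at most $n^{-\alpha}$.

Put $\alpha'=\max\{\eps,\min\{\alpha,1-9\eps\}\}$ and $m=\lfloor n^{\alpha'}\rfloor$. Draw $m$ independent ports from $\rho_x$ and $m$ from $\rho_y$, independently of the rest of $\sigma$. Give each sample of level at least $\alpha$ a seed as follows.
\begin{itemize}[itemsep=0pt]
\item A column drawn from $\rho_x$ is its own seed. A row drawn from $\rho_x$ takes a column other than $j_x$ in which it has an entry of length at most $\sqrt{\log n}$.
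\item A row drawn from $\rho_y$ is its own seed. A column drawn from $\rho_y$ takes a row other than $y$ in which it has such an entry.
\end{itemize}
By \eqref{eq:unif}, the required entry is missing with probability $o(1)$. A seed is one of the four used ports with probability $O(1/n)$, and then we discard it. Both estimates are averages over $x,y,j_x,j_y$. The second holds because a sample drawn from a row does not depend on $(j_x,j_y)$, a sample drawn from a column does not depend on $(x,y)$, and each sample depends on only one of the four ports.

By (R2), a given seed is produced by a given sample with probability at most $n^{-\alpha+o(1)}$. Since $m\le n^{\alpha+\eps}$, Chernoff's bound shows that whp no seed is produced more than $n^{2\eps}$ times. Apply Lemma~\ref{lem:link} to these seeds. By Markov's inequality, except with probability $O(\delta/\eps^2)+o(1)$, at most $\eps^2m/4$ samples of level at least $\alpha$ on each side lack a live seed.

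Suppose that $(\ast)$ fails, and choose violating sets $S,S'$ as a function of $\sigma,x,y$. Given these data, the samples are still independent draws from $\rho_x$ and $\rho_y$. So whp each set receives at least $\eps^2m/2$ of them. Each set then has at least $\eps^2mn^{-2\eps}/4\ge mn^{-3\eps}$ distinct live seeds. Lemma~\ref{lem:link} yields $s\in S$ and $s'\in S'$ with
\[
\theta d(\bar s,\bar s')\le\log(n/m)+8\eps\log n+2\theta\sqrt{\log n}\le(1-\alpha+18\eps)\log n ,
\]
a contradiction. Thus $(\ast)$ fails with probability $O(\delta/\eps^2)+o(1)$, and $\delta$ is arbitrary.

\paragraph{Step 4: the transport plan.}
Couple $s\sim\rho_x$ and $s'\sim\rho_y$ through the quantiles of their levels. Then $\min\{a_x(s),a_y(s')\}$ has mean exactly $O_{xy}$. For an integer $0\le i\le1/\eps$, restrict this coupling to the event that the minimum lies in $[i\eps,(i+1)\eps)$. The marginals $\rho_x^i,\rho_y^i$ of the restriction have equal mass and are supported on levels at least $i\eps$.

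Take a maximal partial coupling of $\rho^i_x$ and $\rho^i_y$ that uses only pairs with $\theta d\le(1-i\eps+18\eps)\log n$. The supports of the two remainders contain no such pair. By $(\ast)$, the common mass of the remainders is below $\eps^2$. Couple them arbitrarily, at cost $O(\eps^2\log n)$ by (R4). Summing over $i$ gives, whp,
\[
\theta\,\Wa(\tilde\mu_x,\tilde\mu_y)\le(1-O_{xy}+C\eps)\log n .
\]
This proves \eqref{eq:goal}. The second form of the law follows from $\min\{a,b\}=(a+b-|a-b|)/2$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
By \eqref{eq:unif}, the average of $h_x$ is, up to $o(1)$, the mean level under $A/n$. Since $w\log\frac1{nw}\le\frac1{en}$, truncating levels at $1$ changes this mean by at most $1/\log n$. So the average of $h_x$ is $H/\log n+o(1)$. Finally $|h_x-h_y|\le\int|F_x-F_y|$, so almost all $h_x$ are close to their average. Apply Theorem~\ref{thm:law}.
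\end{proof}

\subsection{Proof for strong edges}\label{app:strong}
Fix $\theta>\lambda$, $\eps>0$ and an entry $(x,j)$ of length at most $L$. Put $y=\sigma(j)$. Call a port $s$ a \emph{source} if it is not heavy, its entry $w_x(s)$ is not short, and $w_x(s)>n^{\eps-1}$. Let $\N\subseteq\N^+(x)$ be defined like $\N^+(x)$, using only sources. We claim that, uniformly in the entry,
\begin{equation}\label{eq:strong}
\P\big(|\N|\le n^{1-\eps/2}\ \text{and}\ \tilde\mu_y(\N)>\eps\big)\to0 .
\end{equation}

To determine $\N$, reveal row $x$, then the sources, and then, by a shortest-path search, each column through which a new node of $\N$ is entered. The search follows only short entries. Abandon it if it needs more than $1+n^{1-\eps/2}$ reveals.

Let $\Gamma$ be the set of rows with a short entry in column $j$ or $j_x$. It contains $x$ and has size $n^{o(1)}$. Every row has at most $n^{1-\eps}$ entries above $n^{\eps-1}$, and $j_x$ is uniform. So a given row is a source with probability at most $n^{-\eps}$, and each of the following events has probability $o(1)$:
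\begin{itemize}[itemsep=0pt]
\item $j_x$ equals $j$ or is a source;
\item some source row has a short entry in column $j$;
\item a later reveal returns the column $j$ or a row of $\Gamma$.
\end{itemize}
Stop if one of them occurs. By definition, no source row has a short entry in column $j_x$. So if the search is completed, it has met no row of $\Gamma$, and column $j$ is still unused. Then $y$ is uniform among the unused rows. By \eqref{eq:cols}, the expected mass of row $y$ on the $o(n)$ used columns is $o(1)$. Moreover, a given row is a source or is returned by a reveal with probability $O(n^{-\eps/2})$. So the expected fraction of the weight of column $j$ on the rows found is also $o(1)$. This proves \eqref{eq:strong}.

Suppose that $\tilde\mu_y(\N)\le\eps$, and that $\rho_x$ gives mass at most $\eps$ to ports that are heavy or have a short entry. Under any coupling of $s\sim\rho_x$ and $z\sim\tilde\mu_y$, outside mass $2\eps$ we have $\theta d(\bar s,z)\ge(1-\eps-a_x(s))\log n$. This is trivial when $w_x(s)\le n^{\eps-1}$, and otherwise follows from $z\notin\N$. Hence
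\[
\theta\,\Wa(\tilde\mu_x,\tilde\mu_y)\ge(1-h_x-3\eps)\log n .
\]
The condition on $\rho_x$ fails for only $o(n)$ nodes, by diffuseness and \eqref{eq:unif}. Whp the same is true of the size bound in \eqref{eq:strong}, by \eqref{eq:near}, and of the replacement of $\mu$ by $\tilde\mu$, by Step~1. By (R2) and Cauchy--Schwarz, any $o(n)$ nodes meet only $o(n)$ edges of length at most $L$. Since $d(x,y)\le L$ and $\eps$ is arbitrary, Theorem~\ref{thm:strong} follows. \qed

\section{Detailed Proofs for the Decurve Flows}

\subsection{Gradient flow}\label{app:gf}
The rows evolve separately, and the flow commutes with relabeling columns. Consider one row. Put $Z=\sum_ke^{\phi_k}$, $q_k=e^{\phi_k}/Z$ and $\zeta=1/Z$. The equation $\dot\phi_k=p_k-q_k$ is linear in $e^{-\phi_k}$, and gives
\begin{equation}\label{eq:duhamel}
e^{-\phi_k(t)}=e^{-p_kt}+\int_0^te^{-p_k(t-s)}\zeta(s)\,ds .
\end{equation}
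So for $t>0$ the weight $q_k$ is a strictly increasing function of $p_k$, and this function is the same in every row. The student is therefore generic attention with profile $q$.

\begin{lemma}\label{lem:Z}
The function $Z$ is increasing, and $q_k\le p_k$ whenever $p_k\ge1/n$.
\end{lemma}
\begin{proof}
Integrating \eqref{eq:duhamel} by parts, with $\zeta(0)=1/n$, gives
\begin{equation}\label{eq:resid}
p_k-q_k(t)=e^{\phi_k(t)-p_kt}\Big[p_k-\frac1n-\int_0^te^{p_ks}\zeta'(s)\,ds\Big].
\end{equation}
The derivative $(\log Z)'=\sum_kq_k(p_k-q_k)$ vanishes at time $0$, where its own derivative is $n^{-1}\sum_k(p_k-1/n)^2>0$. Suppose that it has a first positive zero $t$. Then $\zeta'\le0$ on $[0,t]$, so the bracket in \eqref{eq:resid} is strictly increasing in $p_k$. Thus the numbers $p_k-q_k$ are not all zero, and they change sign once, from negative to positive, as $p_k$ increases. They sum to zero, and $q_k$ increases strictly with $p_k$. Hence $\sum_kq_k(p_k-q_k)>0$, a contradiction. The second claim now follows from \eqref{eq:resid}.
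\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gf}]
If $\tau<g$, then $p_1t\to0$, and \eqref{eq:duhamel} gives $q_k=(1+o(1))/n$ uniformly. All distances are then asymptotically equal and all kernels are nearly uniform. So $\kappa\to1$ and $\Phi\ge1/2-o(1)$. Since $a\ge g$, this is the claim.

Let $\tau>g$. Take $\eps>0$ with $g<\tau-2\eps$, $\tau+\eps<1$ and $\P(a>\tau+\eps)>0$. Put
\[
\mathcal L=\{k:p_k\ge n^\eps/t\},\qquad \mathcal T=\{k:p_k\le n^{-\eps}/t\}.
\]
Then $|\mathcal T|=n-o(n)$ and $p(\mathcal T)\ge c$. For $k\in\mathcal T$ and times $s\le t$, \eqref{eq:duhamel} and $\zeta\le1/n$ give $e^{\phi_k}=1+o(1)$. So $q(\mathcal T)=(1+o(1))n/Z$. By Lemma~\ref{lem:Z}, $q\le p$ outside $\mathcal T$, so $q(\mathcal T)\ge p(\mathcal T)$. Thus $n\le Z\le Cn$ on $[0,t]$. The smallest weight lies in $\mathcal T$, so all weights are at least $c/n$. Since $\m=U$, this proves (iii).

Put $\Delta=tn^{-\eps/2}$. For $k\in\mathcal L$ and $s\in[t/2,t]$, split the integral in \eqref{eq:duhamel} at $s-\Delta$:
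\begin{equation}\label{eq:learned}
e^{-\phi_k(s)}\le e^{-p_ks}+\frac{e^{-p_k\Delta}}{np_k}+\frac1{p_kZ(s-\Delta)}=\frac{1+o(1)}{p_kZ(s-\Delta)} .
\end{equation}
In particular $cp_k\le q_k(t)\le p_k$ on $\mathcal L$. The first $K$ ranks lie in $\mathcal L$, so $q(t)$ has a power-law head.

Let $P=p(\mathcal L)\le1-c$. Summing $e^{\phi_k(s)}$ over $\mathcal T$ and $\mathcal L$, and using \eqref{eq:learned}, gives
\[
Z(s)\ge(1-o(1))\big(n+PZ(s-\Delta)\big).
\]
Iterating a large fixed number of times yields $Z(t)\ge(1-o(1))n/(1-P)$. So $q(\mathcal T)\le1-P+o(1)$ at time $t$, and
\[
\sum_{k\notin\mathcal T}|p_k-q_k|=q(\mathcal T)-p(\mathcal T)\le1-p(\mathcal L)-p(\mathcal T)+o(1).
\]
The right side tends to zero as $n\to\infty$ and then $\eps\to0$, because $\P(a=\tau)=0$. On $\mathcal L$ the levels of $q$ and $p$ agree up to $o(1)$, and on $\mathcal T$ the levels of $q$ are $1-o(1)$. So the level under $q$ converges in law to $a\one_{\{a<\tau\}}+\one_{\{a>\tau\}}$. Proposition~\ref{prop:head} and Theorems~\ref{thm:law} and~\ref{thm:strong} now give (i) and (ii).
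\end{proof}

\subsection{Dot-product attention}\label{app:dot}
Permuting the keys preserves the law of the model. We may therefore generate a pattern $A$ from the model and then apply an independent uniform $\sigma$.

\paragraph{Step 1: one entry.}
Put $u_{xj}=\sqrt{D/\log n}\,\langle\mathbf q_x,\mathbf k_j\rangle$, so that the logit is $\beta u_{xj}\log n$. Within any one row or column these scores are independent. Their density is proportional to
\[
\big(1-u^2(\log n)/D\big)^{(D-3)/2}=n^{-I_n(u)} .
\]
The functions $I_n$ are convex. On $\{\gamma u^2<1\}$ they converge locally uniformly, with their derivatives, to $I(u)=-\log(1-\gamma u^2)/(2\gamma)$, read as $u^2/2$ if $\gamma=0$. The solution of $I'(u_\beta)=\beta$ is $u_\beta=2\beta/(1+\sqrt{1+4\gamma\beta^2})$, and $h=1-I(u_\beta)$. Since $h>0$, the positive solution of $I(u_*)=1$ satisfies $u_*>u_\beta$.

Let $X=n^{\beta u}/(n\,\E n^{\beta u})$, so that $A(x,j)=X_{xj}/\sum_{j'}X_{xj'}$. Define $\eta$ by $\P(X\ge\eta)=1/n$. Laplace's method gives $\E n^{\beta u}=n^{\beta u_\beta-I(u_\beta)+o(1)}$. Locally uniformly in $v>0$, it also gives
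\[
\P(u>v)=n^{-I(v)+o(1)},\qquad-\frac{d}{dv}\log\P(u>v)=(I'(v)+o(1))\log n .
\]
Hence $\eta=n^{-g+o(1)}$, where $g=I(u_*)-I(u_\beta)-\beta(u_*-u_\beta)\in(0,h)$. With $b=I'(u_*)/\beta>1$, we also have
\begin{equation}\label{eq:tail}
n\,\P(X\ge\eta/t)=t^{\,b+o(1)}\quad\text{uniformly for }|\log t|=O(\log\log n).
\end{equation}
The law of $u$ tilted by $X$ concentrates at $u_\beta$. So for each $\eps>0$,
\begin{equation}\label{eq:bulk}
n\,\E\big[X;\ X\notin(n^{-h-\eps},n^{-h+\eps})\big]\le n^{-c(\eps)} .
\end{equation}

\paragraph{Step 2: the pattern.}
Call an entry \emph{large} if $X>n^{-g/2}$. This requires $u\ge u_*+g/(2\beta)-o(1)$, and has probability at most $n^{-1-c}$. Call a row \emph{bad} if it has a large entry, and \emph{good} otherwise. Let $Y$ be the matrix $X$ with its large entries set to zero. The following hold whp.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item Every row sum and column sum of $Y$ is $1+O(n^{-c})$.
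\item There are at most $n^{1-c}$ large entries, and $O(1)$ in each row.
\item Every good row has at least $10\log n$ entries of length at most $\log n$. So does every column.
\end{enumerate}
Property (P1) follows from \eqref{eq:bulk} and Bernstein's inequality. Property (P2) follows from Markov's inequality and a union bound. By (P1), $\ell\ge\eta/(2X)$ everywhere, and $\ell\le2\eta/X$ in good rows. For rows, (P3) then follows from \eqref{eq:tail} and Chernoff's bound, because $b>1$.

For a column $j$, let $\mathcal E$ be the event $2\eta/\log n\le X_{xj}\le\eta$. It has probability $(\log n)^{b+o(1)}/n$, whatever the keys are. For $j'\ne j$ put
\[
f_{j'}=\P(X_{xj'}\text{ is large}\mid\mathcal E,\mathbf k_j,\mathbf k_{j'}).
\]
On $\mathcal E$, the component of $\mathbf q_x$ along $\mathbf k_j$ contributes at most $u_*+o(1)$ to $u_{xj'}$. The orthogonal component has a uniform direction, so it contributes more than $g/(3\beta)$ with probability at most $n^{-c}$. Thus $f_{j'}\le n^{-c}$. Given $\mathbf k_j$, the $f_{j'}$ are independent with mean at most $n^{-1-c}$. By Bernstein's inequality, whp $\sum_{j'}f_{j'}\le1/2$ for every $j$. Given such keys, the rows are independent, and each is good and satisfies $\mathcal E$ with probability at least $\P(\mathcal E)/2$. Chernoff's bound gives (P3) for columns.

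The number of entries of a port with $X\ge\eta/t$ is binomial, with mean given by \eqref{eq:tail}. For polylogarithmic $t$, one of them lies in a bad row with probability at most $n^{-c}$. So, on the event (P1), $N_s(t)<2$ has probability at most $C/t^2$ for $1\le t\le\log n$, and $N_s(t)$ has second moment at most $Ct^C$ for $1\le t\le\log^2n$. Also $N_s(t_0)$ has arbitrarily small mean when $t_0$ is small, and $\max_sN_s(\log^2n)$ is polylogarithmic whp. Apply Markov's inequality at dyadic $t$. For each $\delta>0$ this gives sets of patterns, of probability at least $1-\delta-o(1)$, on which (R1), (R2) and (P1)--(P3) hold uniformly.

By \eqref{eq:bulk} we may further require that the entries of $A$ outside $(n^{-h-\eps_n},n^{-h+\eps_n})$ have total weight $o(n)$, for some $\eps_n\to0$. Short entries are at least $n^{-g+o(1)}$ and $g<h$, so they too have total weight $o(n)$. Since $\delta$ is arbitrary, it suffices to treat any deterministic sequence of such patterns.

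\paragraph{Step 3: no sink, no remote node, no bottleneck.}
Let $\Pi$ be the permutation matrix with $W=A\Pi$, and let $\mathbf J$ be the matrix with all entries $1/n$. The following hold whp over $\sigma$, for a constant $t_1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is no walk of $t_1$ steps along large entries.
\item Every row of $Y\Pi$ puts mass at most $n^{-c}$ on bad nodes.
\item $\|Y\Pi Y-\mathbf J\|_{\rm op}\le n^{-c}$.
\end{enumerate}By (P2), the expected numbers of paths and of cycles with $k$ large entries are $O(n^{1-ck})$ and $O(n^{-ck})$, which gives (a). The keys sent to bad nodes form a uniform set of size at most $n^{1-c}$. So (b) follows from Bernstein's inequality for sampling without replacement \cite{hoeffding}.

For (c) we use \cite[Corollary 10.3]{mackey}. It concerns an $n\times n$ array of Hermitian matrices $M_{jr}$ of size $m$, with $\sum_{j,r}M_{jr}=0$ and $\|M_{jr}\|\le R$. With $v=n^{-1}\|\sum_{j,r}M_{jr}^2\|$, it gives
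\[
\P\Big(\Big\|\sum_jM_{j\sigma(j)}\Big\|\ge t\Big)\le2m\exp\Big(-\frac{ct^2}{v+Rt}\Big).
\]
Put $Y_0=(\mathbf I-\mathbf J)Y(\mathbf I-\mathbf J)$. By (P1), $\|Y_0\|\le2$ and $\|Y-Y_0-\mathbf J\|=O(n^{-c})$. The rows and columns of $Y_0$ have squared norm $O(n^{-g/2})$. Let $M_{jr}$ be the Hermitian dilation of the product of column $j$ and row $r$ of $Y_0$. These matrices sum to zero, and $R,v=O(n^{-g/2})$. So $\|Y_0\Pi Y_0\|\le n^{-g/5}$ whp, which gives (c).

By (P1) and (c), multiplying a nonnegative vector $f$ of mass $1+o(1)$ by $(Y\Pi)^2$ gives a vector within $\ell^2$-distance $n^{-c}\|f\|_2$ of $(1+o(1))U$. Start from a point mass. After $O(1)$ such multiplications the $\ell^2$-norm is $O(n^{-1/2})$. After one more, the vector is within $o(1)$ of $U$ in $\ell^1$.

By (a) and (b), the walk with kernel $W$ is at a good node after $t_1$ steps with probability $1-o(1)$, from any start. With probability $1-o(1)$ it then stays at good nodes for any fixed number of steps. At those nodes $W=(1+o(1))Y\Pi$. So for a constant $t_2$,
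\[
\max_x\|W^{t_2}(x,\cdot)-U\|_1\to0 .
\]
This proves (R3). If $\m(S)\le1/2$, a stationary walk starts in $S$ and is outside $S$ at time $t_2$ with probability at least $\m(S)/3$. One of its steps must leave $S$, so $\Phi\ge1/(3t_2)$. This is part (iii).

By (P1) and (P2), the largest entry of a bad row has weight at least $cn^{-g/2}\ge\eta$. By (a), every node is therefore within distance $t_1$ of a good node. Now (P3) and Lemma~\ref{lem:diam} give (R4).

The pattern is thus regular and diffuse. By \eqref{eq:unif}, the levels at almost every node concentrate at $h$. Theorem~\ref{thm:law} gives part (i). Theorem~\ref{thm:strong}, together with (R1), gives part (ii).

\paragraph{Step 4: the smoothing depth.}
Fix a small $\eps>0$. Let $B$ keep the entries of $A$ that lie in good rows and in $(n^{-h-\eps},n^{-h+\eps})$, and set the others to zero. The total weight of $B$ is $n-o(n)$, and its column sums are at most $1+o(1)$. By \eqref{eq:cols}, a walk from a uniform node is nearly uniform at each of its first $t$ steps. So whp it uses only entries of $B$. These lead to at most $n^{t(h+\eps)}$ nodes, which is $o(n)$ when $th<1$. With (R3), this proves the first half of (iv).

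Let $th>1$. Run the walk with weights $B$ from a uniform node $x$, revealing $\sigma$ as it goes. Kill it if it repeats a column or falls into the missing mass of $B$. A step from a newly revealed row selects any given column with probability at most $(1+o(1))/n$. So the walk survives $t$ steps with probability $1-o(1)$. Let $f$ be the sub-probability law of its $t$-th column, given $x$ and $\sigma$.

Then $\E\|f\|_2^2$ is the probability that two such walks $(j_i)$ and $(j_i')$, run one after the other with the same $x$ and $\sigma$, have $j_t=j_t'$. They agree throughout with probability at most $n^{-t(h-\eps)}=o(1/n)$. Otherwise they first differ at some step $i<t$, and there are two cases.
\begin{itemize}[itemsep=0pt]
\item The column $j_i'$ is one of $j_{i+1},\dots,j_t$. This has probability $O(1/n)$, since each of those columns was drawn from a newly revealed row. The last step must still hit $j_t$, which costs a further factor $n^{-h+\eps}$.
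\item The column $j'_i$ is new. The second walk then steps from newly revealed rows until it meets a column of the first walk. A first meeting before step $t$ contributes $O(1/n)\cdot n^{-h+\eps}$. A first meeting at step $t$, in the column $j_t$, contributes at most $(1+o(1))/n$.
\end{itemize}
Hence $n\,\E\|f\|_2^2\le1+o(1)$, and
\[
\E\|f-U\|_1^2\le n\,\E\|f\|_2^2-2\,\E\|f\|_1+1\le o(1).
\]
Since $W^t(x,\sigma(j))\ge f(j)$ and $\m$ is nearly uniform, this proves the second half of (iv). \qed

\section{Related Works}
\textbf{Curvature of propagation.} CURC \cite{lin} combines the Perron-symmetrized kernel of \cite{ozawa} with reciprocal edge lengths. The reports of falling curvature in \cite{lin,tori} are empirical. Entropic curvature has recently been used to bound both over-smoothing and over-squashing \cite{caich}. To our knowledge, no earlier work computes the limiting Ollivier-type curvature of attention or its evolution in training.

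\textbf{Curvature, expansion and entropy.} Sparse expanders must have negatively curved edges in the graph metric \cite{salez,ms}, so negative curvature without bottlenecks is not itself new. Those theorems need bounded degrees or a lower bound on the transition probabilities, and attention has neither. Curvature bounds imply entropy contraction under a sectional curvature condition \cite{cms}. That result is an inequality for the minimum curvature, whereas Theorem~\ref{thm:law} identifies the typical value.

\textbf{Random metrics.} Comparing balls with branching processes, and joining a forward ball to a backward one, are standard in first-passage percolation \cite{janson,bhh}. Lemmas~\ref{lem:upper}, \ref{lem:tree} and~\ref{lem:diam} adapt these methods to permuted patterns. Our lower bound on transport is in the spirit of Guivarc'h's inequality between entropy, speed and growth \cite{guivarch}. The additional step here is the transport plan that attains this bound at all levels at once. Curvature has been computed for Erd\H os--R\'enyi graphs in \cite{lly,bm} and for random geometric graphs in \cite{hoorn}.

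\textbf{Permuted chains.} Composing a kernel with a random permutation is the model of \cite{cd,bhp}. Sparse random chains mix at the entropic time $(\log n)/H$ \cite{bcs,bhp}, and Theorem~\ref{thm:dot}(iv) is a dense counterpart of that fact. Its role here is to show that the same ratio is the reciprocal of a curvature.

\textbf{Attention entropy.} The collapse of attention entropy in training is documented in \cite{zhai}. The function $h(\beta)$ is the entropy of a random energy model \cite{derrida}, and such models have been applied to associative memories and to attention in \cite{lm,gg}. The new point in Theorem~\ref{thm:dot}(i) is that this entropy equals the curvature.

\end{document}
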